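\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\cF{\mathcal F}
\def\cL{\mathcal L}
\def\cD{\mathcal D}
\def\cM{\mathcal M}
\def\cT{\mathcal T}
\def\cI{\mathcal I}
\def\cS{\mathcal S}
\def\Hp{\mathcal H_{\rm par}}
\def\ind{\mathbf 1}
\def\bx{\mathbf x}
\def\eps{\varepsilon}
\def\ul{\underline}

\begin{document}
\title{Removable sets for the non free loop property in systems of variational
inequalities with interconnected bilateral obstacles of non-local type}
\author{Claude}
\date{Autonomous unpublished manuscript}
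\maketitle

\begin{abstract}
This paper deals with the min-max and max-min systems of a zero-sum switching game
driven by a jump-diffusion in $\R^d$, with monotone Lipschitz generators. The
switching costs depend on time and state. Loops made by one player are costly, but
loops shared by the two players may be free. We show that the systems have a common
continuous viscosity solution, unique among functions of polynomial growth, if the
state rarely visits an explicit subset of the set where a loop is free. For
$C^{1,2}$ costs, uniqueness holds for all payoffs if and only if the visiting times
are Lebesgue-null. For costs of regularity $\theta\in(0,1)$, measured through the
transition semigroup, it suffices that these times have Hausdorff dimension less
than $\theta$. For continuous costs it suffices that they be countable. When the
state is a Brownian motion plus a L\'evy martingale with bounded jumps, a compact set
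is removable at regularity $\theta$ if and only if its parabolic Hausdorff measure of
dimension $d+2\theta$ is zero.
\end{abstract}

\section{Introduction}

Zero-sum switching games lead to systems of variational inequalities in which each
unknown is confined between two obstacles built from the other unknowns. Such systems
were studied in the viscosity sense by Ishii and Koike \cite{IK} in the elliptic case
and by Djehiche, Hamad\`ene and Morlais \cite{DHM} in the parabolic case. Hamad\`ene
and Zhao \cite{HZ} extended the theory to jump-diffusions: they proved that the
min-max system and the max-min system each have a unique solution of polynomial
growth. Without jumps, the two solutions are shown to be equal in \cite{DHMZ} under
further assumptions, which include smoothness of the costs of one player. A game with
cyclic switching is solved in \cite{HM}. The more recent works \cite{HMN1,HMN2} on
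non-local systems concern one obstacle and remove monotonicity conditions on the
generators.

The papers on games just quoted all assume the \emph{non free loop property}: along
any loop of modes, the amounts paid by the two players differ, at every time and in
every state. This is a strong restriction when the costs vary. Suppose that each
player has two modes, and that a switch costs $a(x)$ to the first player and $a'(x)$
to the second. The property then requires $a(x)\ne a'(x)$ for all $x$. It fails as
soon as $a-a'$ changes sign, and no small perturbation restores it. Our objective is
to determine how large the set where it fails can be.

We consider the systems of \cite{HZ}: for $(i,j)$ in a finite set
$\Gamma=A^1\times A^2$,
\begin{align}
\min\big\{v^{ij}-L^{ij}[v],\ \max\{v^{ij}-U^{ij}[v],\ H^{ij}(t,x,v,v^{ij})\}\big\}&=0,
& v^{ij}(T,\cdot)&=h^{ij},\label{minmax}\\
\max\big\{v^{ij}-U^{ij}[v],\ \min\{v^{ij}-L^{ij}[v],\ H^{ij}(t,x,v,v^{ij})\}\big\}&=0,
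& v^{ij}(T,\cdot)&=h^{ij}.\label{maxmin}
\end{align}
Here, for $(t,x)\in[0,T]\times\R^d$, $y\in\R^\Gamma$ and $\phi\in C^{1,2}$,
\begin{align*}
&L^{ij}[y]=\max_{k\ne i}\big(y^{kj}-\ul g_{ik}(t,x)\big),\qquad
U^{ij}[y]=\min_{l\ne j}\big(y^{il}+\bar g_{jl}(t,x)\big),\\
&H^{ij}(t,x,y,\phi)=-\partial_t\phi-\cL\phi
 -g^{ij}(t,x,y,\sigma^\top D_x\phi,I^{ij}\phi),\\
&\cL\phi=b\cdot D_x\phi+\tfrac12{\rm Tr}[\sigma\sigma^\top D^2_{xx}\phi]
+\int_E\big(\phi(t,x+\beta(x,e))-\phi-D_x\phi\cdot\beta(x,e)\big)\nu(de),\\
&I^{ij}\phi=\int_E\big(\phi(t,x+\beta(x,e))-\phi\big)\gamma^{ij}(x,e)\,\nu(de).
\end{align*}

We keep the assumptions of \cite{HZ}, including monotonicity, except that we require
the non free loop property only for loops made by a single player. The costs
determine, by finitely many linear inequalities, a set
$\Sigma\subset[0,T]\times\R^d$ contained in the set where some loop is free. Let
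$\cT^{t,x}$ be the set of times $s$ such that $(s,X^{t,x}_s)\in\Sigma$, where
$X^{t,x}$ is the process with generator $\cL$. We prove that \eqref{minmax} and
\eqref{maxmin} satisfy the comparison principle and have the same continuous solution
when $\cT^{t,x}$ is almost surely small for every $(t,x)$. The meaning of ``small''
depends on the regularity of the costs.
\begin{itemize}
\item For $C^{1,2}$ costs it means Lebesgue-null (Theorem \ref{main}). For each such
family of costs, this condition is also necessary for uniqueness to hold for all
generators and terminal payoffs (Theorem \ref{nec}). No non-degeneracy of $X$ is
needed.
\item For costs of regularity $\theta\in(0,1)$, a class which contains the functions
of class $C^\theta$ in $t$ and $C^{2\theta}$ in $x$, it is enough that
$\dim_H\cT^{t,x}<\theta$. For continuous costs it is enough that $\cT^{t,x}$ be
countable. For every $X$, there are counterexamples when either condition is relaxed
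(Proposition \ref{timeonly}).
\item If $X$ is a Brownian motion plus a L\'evy martingale with bounded jumps, the
compact sets on which the property can be dropped for all costs of regularity $\theta$
are exactly those of zero $(d+2\theta)$-dimensional parabolic Hausdorff measure
(Theorem \ref{carleson}).
\end{itemize}
The case $\Sigma=\emptyset$ contains the main theorems of \cite{HZ}. As far as we
know, these criteria are new even without jumps. The last one is modelled on
Carleson's theorem on removable singularities of H\"older continuous harmonic
functions \cite{Ca}.

The usual comparison argument looks for a mode in which both the subsolution and the
supersolution are free of their obstacles, and on $\Sigma$ there may be none. We
instead use the gap between the largest and the smallest solutions as the obstacle of
a scalar reflected backward SDE (BSDE for short). The increasing process of this
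equation grows only on $\cT^{t,x}$, and it inherits the regularity of the costs. It
must therefore vanish when $\cT^{t,x}$ is small.

The plan is the following. Section 2 contains the assumptions and the definition of
$\Sigma$. In Section 3 we show that the penalization schemes of \cite{HZ} converge to
the extremal solutions. Section 4 proves that these solutions coincide under the above
conditions, and Section 5 shows that the conditions are sharp. The Appendix
constructs a potential used in Section 5.

\section{Preliminaries}

We work on a complete probability space with the usual filtration $(\cF_t)$ generated
by a Brownian motion $B$ and an independent Poisson random measure $N$ on
$\R_+\times E$, where $E=\R^\ell\setminus\{0\}$. The compensator of $N$ is
$dt\,\nu(de)$, with $\int_E(1\wedge|e|^2)\nu(de)<\infty$, and $\hat N$ is the
compensated measure. We write $\|\cdot\|_2$ for the norm of $L^2(\P)$, and $\cS^2$ for
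the space of adapted RCLL processes whose supremum is in $L^2(\P)$. We set
$Q=(0,T)\times\R^d$, and denote by $\Pi_g$ the class of functions of polynomial growth
in $x$, uniformly in $t$. The space $\R^\Gamma$ carries the maximum norm unless
otherwise stated.

The sets $A^1$ and $A^2$ have at least two elements, and $\alpha=(i,j)$ denotes a
mode. A \emph{1-move} is a transition $(i,j)\to(k,j)$ with $k\ne i$; its cost is
$\ul g_{ik}$. A \emph{2-move} is a transition $(i,j)\to(i,l)$ with $l\neq j$; its cost
is $\bar g_{jl}$. A \emph{loop} is a nonempty closed sequence of moves with no other
repeated mode. It is \emph{free} at $(t,x)$ if its 1-moves and its 2-moves have the
same total cost at that point. Our standing assumptions are as follows.

\medskip\noindent\underline{\bf(A0)}: The functions $b$ and $\sigma$ are continuous,
and Lipschitz in $x$ uniformly in $t$. The function $\beta$ is measurable, with
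$|\beta(x,e)|\le C(1\wedge|e|)$ and $|\beta(x,e)-\beta(x',e)|\le C|x-x'|(1\wedge|e|)$.

\medskip\noindent\underline{\bf(A1)}: Each $g^\alpha(t,x,y,z,q)$ is continuous in
$(t,x)$ uniformly in $(y,z,q)$, Lipschitz in $(y,z,q)$ uniformly in $(t,x)$, and
non-decreasing in $q$. Moreover $g^\alpha(\cdot,\cdot,0,0,0)\in\Pi_g$. Each
$\gamma^\alpha$ is non-negative and satisfies the same conditions as $\beta$.

\medskip\noindent\underline{\bf(A2)}: The function $g^\alpha$ is non-decreasing in
$y^{\alpha'}$ for $\alpha'\ne\alpha$.

\medskip\noindent\underline{\bf(A3$'$)}: The costs are non-negative, continuous and in
$\Pi_g$. Every loop made only of 1-moves, or only of 2-moves, has positive total cost
at every $(t,x)$.

\medskip\noindent\underline{\bf(A4)}: The function $h$ is continuous, belongs to
$\Pi_g$, and satisfies $L^\alpha[h]\le h^\alpha\le U^\alpha[h]$ at time $T$ for all
$\alpha$.

\medskip
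Assumption (A3) of \cite{HZ}, which we do \emph{not} make, requires in addition that
no loop be free at any point.

Let $X=X^{t,x}$ be the strong Markov process defined by
\[
X_s=x+\int_t^sb(r,X_r)dr+\int_t^s\sigma(r,X_r)dB_r
+\int_t^s\!\int_E\beta(X_{r-},e)\hat N(dr,de),\qquad s\in[t,T],
\]
and put $P_{t,s}w(x)=\E[w(s,X^{t,x}_s)]$. The jumps of $X$ are bounded,
$\sup_s|X_s|$ has all moments, and for $|x|\le R$ and $q\ge2$,
\begin{equation}\label{mom}
|\E X_s-x|+\E|X_s-x|^q\le C_{R,q}\,(s-t).
\end{equation}
For $V\in L^2(\nu)$ let
$f^\alpha(t,x,y,z,V)=g^\alpha(t,x,y,z,\int_EV(e)\gamma^\alpha(x,e)\nu(de))$. By (A1),
there is a constant $\kappa$ such that
\begin{equation}\label{lip}
f^\alpha(t,x,y,z,V)-f^\alpha(t,x,y',z',V')\le\kappa|y-y'|+\Phi(z-z',V-V'),
\end{equation}
where $\Phi(z,V)=\kappa|z|+\kappa\int_EV(e)^+(1\wedge|e|)\nu(de)$. The function $\Phi$
is non-negative, subadditive and Lipschitz.

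We measure the regularity of the costs by
\[
\omega_R(\delta)=\sup\big\{|P_{t,s}c(x)-c(t,x)|:\ c\text{ is a cost},\ |x|\le R+1,\
0\le s-t\le\delta\big\}.
\]
By (A3$'$) and \eqref{mom}, $\omega_R(\delta)\to0$ as $\delta\to0$. For
$\theta\in(0,1]$, we say that the costs have regularity $\theta$ if the following
holds.

\medskip\noindent\underline{\bf(R$_\theta$)}: For every $R$ there is $C_R$ such that
$\omega_R(\delta)\le C_R\,\delta^\theta$ for all $\delta$.

\begin{rem}\rm
Condition (R$_\theta$) holds if, locally uniformly, the costs are $\theta$-H\"older in
$t$ and either $2\theta$-H\"older in $x$ (when $2\theta\le1$) or differentiable in $x$
with $(2\theta-1)$-H\"older gradient (when $2\theta>1$). Indeed, for $|x|\le R+1$ there
are then a vector $p$ with $|p|\le C_R$ and an exponent $q\ge2$ such that, for all $x'$,
\[
|c(s,x')-c(t,x)-p\cdot(x'-x)|\le C_R\big(|s-t|^\theta+|x'-x|^{2\theta}+|x'-x|^q\big),
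\]
and \eqref{mom} applies. In particular $C^{1,2}$ costs satisfy (R$_1$).
\end{rem}

We use the notion of solution of \cite{HZ}. The semicontinuous envelopes $v^*$ and
$v_*$ are computed componentwise, from the values at times less than $T$.

\begin{defi}\label{defvisc}
An usc (resp.\ lsc) function $u:[0,T]\times\R^d\to\R^\Gamma$ in $\Pi_g$ is a
subsolution (resp.\ supersolution) of \eqref{minmax} if $u(T,\cdot)\le h$ (resp.\
$\ge h$) and the following holds. Whenever $\phi\in C^{1,2}$ and $u^\alpha-\phi$ has a
global maximum (resp.\ minimum) equal to $0$ at $(t,x)\in Q$, the left side of the
$\alpha$-th equation, computed at $(t,x)$ with $H^\alpha(t,x,u(t,x),\phi)$, is $\le0$
(resp.\ $\ge0$). A function $v\in\Pi_g$ is a solution if $v^*$ is a subsolution and
$v_*$ is a supersolution. The same terms apply to the other systems below.
\end{defi}

We say that the systems are \emph{well posed} if \eqref{minmax} and \eqref{maxmin}
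have a common solution $v$, continuous on $Q$, such that $u\le v\le w$ on $Q$ for every
subsolution $u$ and every supersolution $w$ of either system. Every solution of either
system then equals $v$ on $Q$.

\medskip
We now define $\Sigma$. Given $(t,x)$ and $y\in\R^\Gamma$, the \emph{slack} of the
1-move $(i,j)\to(k,j)$ is $y^{ij}-y^{kj}+\ul g_{ik}$, and that of the 2-move
$(i,j)\to(i,l)$ is $y^{il}+\bar g_{jl}-y^{ij}$. A move is \emph{tight} if its slack is
zero. Let $\cD(t,x)$ be the set of $y$ for which all slacks are non-negative, that is,
$L[y]\le y\le U[y]$. This set is convex and contains $0$.

\begin{defi}
A deadlock at $(t,x)$ is a pair $(y,S)$, with $y\in\cD(t,x)$ and
$\emptyset\ne S\subset\Gamma$, such that some tight move starts from each mode of $S$,
and every tight move starting in $S$ ends in $S$. We denote by $\Sigma$ the set of
points of $[0,T]\times\R^d$ at which there is a deadlock, and put
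\[
\cT^{t,x}=\{s\in[t,T]:(s,X^{t,x}_s)\in\Sigma\}.
\]
\end{defi}

For a set $\cM$ of moves, let $\Sigma_\cM$ be the set of points $(t,x)$ such that $\cM$
is exactly the set of tight moves of some $y\in\cD(t,x)$. It is the projection of a
$\sigma$-compact set. Since $\Sigma$ is a finite union of such sets, it is
$\sigma$-compact. Following tight moves in a deadlock produces a loop of tight moves,
and such a loop is free. Hence \emph{some loop is free at every point of $\Sigma$}.

Part (ii) of the next lemma refines the selection argument of \cite[Lemma 4.1]{DHM}
and \cite[Lemma 3.1]{HZ}.

\begin{lem}\label{alg}
(i) For every $(t,x)$ there is a vector all of whose slacks are positive.

(ii) If $(t,x)\notin\Sigma$ and $y,y'\in\cD(t,x)$, then some mode $\alpha$ maximizing
$y^\alpha-y'^\alpha$ satisfies $y^\alpha>L^\alpha[y]$ and $y'^\alpha<U^\alpha[y']$.
\end{lem}

\begin{proof}
(i) Subtract from all costs a number $\eta>0$ so small that one-player loops keep a
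positive cost. For these reduced costs, let $a_i$ (resp.\ $a'_j$) be the least cost of
a possibly empty sequence of 1-moves from $i$ (resp.\ 2-moves from $j$). Then
$a_i\le\ul g_{ik}-\eta+a_k$ and $a'_j\le\bar g_{jl}-\eta+a'_l$. So all slacks of
$y^{ij}=a'_j-a_i$ are at least $\eta$.

(ii) Let $S$ be the set of maximizers. If a 1-move $\alpha\to\alpha'$ with
$\alpha\in S$ is tight for $y$, its slack for $y'$ equals
$(y-y')^{\alpha'}-(y-y')^\alpha\le0$. Hence it is tight for $y'$ too, and
$\alpha'\in S$. In the same way, a 2-move from $S$ which is tight for $y'$ is tight for
$y$ and ends in $S$. Now a move is tight for $(y+y')/2$ exactly when it is tight for
both vectors. If the conclusion failed, $((y+y')/2,S)$ would be a deadlock.
\end{proof}

\section{Approximating schemes and BSDEs}

Let $\ul c_{ik}(t,x)$ be the least total cost of a sequence of 1-moves from $i$ to $k$,
with $\ul c_{ii}=0$, and define $\bar c_{jl}$ in the same way with 2-moves. The minima
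are attained on simple paths, and these functions satisfy the triangle inequality. By
considering the first move of a path, one sees that
\begin{equation}\label{Lc}
L^{ij}[y]=\max_{k\ne i}(y^{kj}-\ul c_{ik})\ \text{ if }y\ge L[y],\qquad
U^{ij}[y]=\min_{l\ne j}(y^{il}+\bar c_{jl})\ \text{ if }y\le U[y].
\end{equation}
We use the non-negative penalties
\[
\Lambda_+^{ij}[y]=\max_{k\in A^1}(y^{kj}-\ul c_{ik})-y^{ij},\qquad
\Lambda_-^{ij}[y]=y^{ij}-\min_{l\in A^2}(y^{il}+\bar c_{jl}).
\]
Thus $\Lambda_+^\alpha$ (resp.\ $\Lambda_-^\alpha$) vanishes exactly when every simple
path of 1-moves (resp.\ 2-moves) from $\alpha$ has non-negative total slack. For
$n,m\ge0$, let $(Y^{n,m},Z^{n,m},V^{n,m})$ solve the system of BSDEs with terminal
value $h(X_T)$ and
\begin{equation}\label{bsde}
-dY^\alpha_s=\big(f^\alpha(s,X_s,Y_s,Z^\alpha_s,V^\alpha_s)
+n\Lambda^\alpha_+[Y_s]-m\Lambda^\alpha_-[Y_s]\big)ds
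-Z^\alpha_sdB_s-\int_EV^\alpha_s(e)\hat N(ds,de).
\end{equation}
The coefficients are Lipschitz, so by \cite{BBP} there is a unique square integrable
solution, and $Y^{n,m}_s=v^{n,m}(s,X_s)$ for a continuous function $v^{n,m}\in\Pi_g$.

Replacing $v$ by $-v$ and exchanging the players preserves our assumptions. It
exchanges \eqref{minmax} with \eqref{maxmin}, and $n$ with $m$. We refer to this as
\emph{symmetry}. The following proposition collects the results that we take from
\cite{HZ}.

\begin{propo}\label{uni}
Fix $m$. As $n\to\infty$, $v^{n,m}$ increases to a continuous function
$\bar u^m\in\Pi_g$ which satisfies $\bar u^m\ge L[\bar u^m]$ and is a solution of
\begin{equation}\label{lower}
\min\Big\{u^{ij}-\max_{k\ne i}(u^{kj}-\ul c_{ik}),\
H^{ij}(t,x,u,u^{ij})+m\Lambda_-^{ij}[u]\Big\}=0,\qquad u(T,\cdot)=h.
\end{equation}
Every subsolution of \eqref{lower} is at most $\bar u^m$ on $Q$. The process
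$\bar u^m(s,X_s)$ satisfies \eqref{bsde} with $n\Lambda^\alpha_+ds$ replaced by the
differential of a continuous non-decreasing process in $\cS^2$.

For fixed $n$, $v^{n,m}$ decreases as $m\to\infty$ to a function $\ul u^n$ with the
symmetric properties.
\end{propo}

\begin{proof}
These are Propositions 4.1 and 4.2 and the comparison Theorem 3.1 of \cite{HZ}. They
are stated there under (A3), so we apply them to auxiliary data. Take the generators
$g^\alpha-m\Lambda^\alpha_-$, which satisfy (A1) and (A2). Give the first player the
costs $\ul c_{ik}$, and give every 2-move the cost $\Theta(x)=C(1+|x|^2)^q$. For large
$C$ and $q$, (A3$'$) implies that these data satisfy (A3) and (A4). When the upper
penalty parameter of \cite{HZ} is zero, $\Theta$ does not appear in the schemes of that
paper, and its two propositions give all the claims except comparison.

Let $u$ be a subsolution of \eqref{lower}, and enlarge $\Theta$ so that $\Theta>2|u|$.
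Then $u$ is a subsolution, and $\bar u^m$ a supersolution, of the auxiliary min-max
system. Hence $u\le\bar u^m$ on $Q$. The last assertion follows by symmetry.
\end{proof}

We have $\ul u^0\le\ul u^n\le v^{n,m}\le\bar u^m\le\bar u^0$. So the monotone limits
\[
\bar u=\lim_{m\to\infty}\bar u^m,\qquad\ul u=\lim_{n\to\infty}\ul u^n
\]
belong to $\Pi_g$ and satisfy $\ul u\le\bar u$. The first is usc and the second is lsc.
Both are continuous, and equal to $h$, at the points of $\{T\}\times\R^d$.

\begin{propo}\label{extremal}
The functions $\bar u$ and $\ul u$ take their values in $\cD(t,x)$ for $t>0$, and they
solve both \eqref{minmax} and \eqref{maxmin}. On $Q$, every subsolution of either
system is at most $\bar u$, and every supersolution is at least $\ul u$. Consequently
the systems are well posed if and only if $\bar u=\ul u$ on $Q$.
\end{propo}

\begin{proof}
By symmetry it suffices to treat $\bar u$ and subsolutions. The left side of
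\eqref{minmax} never exceeds that of \eqref{maxmin}. So subsolutions of \eqref{maxmin}
are subsolutions of \eqref{minmax}, and supersolutions of \eqref{minmax} are
supersolutions of \eqref{maxmin}. For $\bx_0=(t_0,x_0)\in Q$ we put
$\varpi(t,x)=|t-t_0|^2+|x-x_0|^{2q}$, where the integer $q$ exceeds the growth
exponents of the functions involved.

\medskip\noindent{\bf Step 1}: Let $u$ be a subsolution of \eqref{minmax}, and set
$\hat u^{ij}=\max_k(u^{kj}-\ul c_{ik})\ge u^{ij}$. We show that $\hat u$ has values in
$\cD$ on $Q$, is a subsolution of \eqref{maxmin}, and satisfies $\hat u\le\bar u$ on $Q$.

The inequality $u^\alpha\le\max(L^\alpha[u],U^\alpha[u])$ holds at every point of $Q$
where $u^\alpha$ has a test function. As $p\to\infty$, the maximum points of
$u^\alpha-p\varpi$ tend to $\bx_0$, and the values of $u^\alpha$ there tend to
$u^\alpha(\bx_0)$. Since the right side is usc, the inequality holds on all of $Q$.

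The triangle inequality gives $\hat u\ge L[\hat u]$, and (A4) gives
$\hat u(T,\cdot)\le h$. Fix a point of $Q$ and let $k$ realize the maximum in
$\hat u^{ij}$. If $u^{kj}\le u^{k'j}-\ul g_{kk'}$ for some $k'\ne k$, then equality
holds and $k'$ also realizes the maximum. By (A3$'$) this cannot be repeated forever,
so we may assume that $u^{kj}>L^{kj}[u]$. Then $u^{kj}\le U^{kj}[u]$, and for $l\ne j$,
\[
\hat u^{ij}=u^{kj}-\ul c_{ik}\le u^{kl}-\ul c_{ik}+\bar g_{jl}
\le\hat u^{il}+\bar g_{jl}.
\]
Thus $\hat u\in\cD$.

If $\hat u^{ij}>L^{ij}[\hat u]$ at the point considered, then by \eqref{Lc} the only
maximizer is $k=i$, and so $\hat u^{ij}=u^{ij}>L^{ij}[u]$. A test function $\phi$ for
$\hat u^{ij}$ is then one for $u^{ij}$, and (A2) gives
$H^{ij}(\cdot,\hat u,\phi)\le H^{ij}(\cdot,u,\phi)\le0$. Therefore $\hat u$ is a
subsolution of \eqref{maxmin}, and of \eqref{lower} for each $m$. Proposition
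\ref{uni} yields $\hat u\le\bar u$.

\medskip\noindent{\bf Step 2}: The function $\bar u$ is a subsolution. Let $\phi$ touch
$\bar u^\alpha$ from above at $\bx_0\in Q$, and suppose that
$\bar u^\alpha>L^\alpha[\bar u]$ there. Put $\phi_\eps=\phi+\eps\varpi$. Since
$\bar u^m$ decreases to $\bar u$, the global maximum points $\bx_m$ of
$\bar u^{m,\alpha}-\phi_\eps$ satisfy
\[
\bx_m\to\bx_0,\qquad\bar u^{m,\alpha}(\bx_m)\to\bar u^\alpha(\bx_0),\qquad
\limsup_m\bar u^{m,\alpha'}(\bx_m)\le\bar u^{\alpha'}(\bx_0)\quad\text{for all }\alpha'.
\]
For large $m$ we thus have $\bar u^{m,\alpha}>L^\alpha[\bar u^m]$ at $\bx_m$, whence
$H^\alpha(\cdot,\bar u^m,\phi_\eps)+m\Lambda^\alpha_-[\bar u^m]\le0$ at $\bx_m$. The
first term is bounded. So $\Lambda^\alpha_-[\bar u^m](\bx_m)\to0$, and
$\bar u^\alpha\le U^\alpha[\bar u]$ at $\bx_0$. Letting $m\to\infty$ with the help of
(A2), and then $\eps\to0$, we also get $H^\alpha(\bx_0,\bar u(\bx_0),\phi)\le0$.

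Hence $\bar u$ is a subsolution of \eqref{minmax}. As $\bar u\ge L[\bar u]$, the
operation of Step 1 leaves it unchanged. So it has values in $\cD$ and is a subsolution
of \eqref{maxmin}.

\medskip\noindent{\bf Step 3}: The function $\bar u_*$ is a supersolution. It has
values in $\cD$ on $Q$, because the inequalities defining $\cD$ pass to lower
envelopes. Let $\phi$ touch $\bar u^\alpha_*$ from below at $\bx_0\in Q$, and suppose
that $\bar u^\alpha_*<U^\alpha[\bar u_*]$ there. The function
$\bar u^{m,\alpha}-\phi+\eps\varpi$ is at least $\eps\varpi$, and its infimum decreases
to $0$. So its minimum points $\bx_m$ tend to $\bx_0$, with
$\bar u^{m,\alpha}(\bx_m)\to\bar u^\alpha_*(\bx_0)$ and
$\liminf_m\bar u^{m,\alpha'}(\bx_m)\ge\bar u^{\alpha'}_*(\bx_0)$ for all $\alpha'$.
By \eqref{Lc}, $\Lambda^\alpha_-[\bar u^m](\bx_m)=0$ for large $m$. Then \eqref{lower}
gives $H^\alpha(\cdot,\bar u^m,\phi-\eps\varpi)\ge0$ at $\bx_m$. Passing to the limit as
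in Step 2, we obtain $H^\alpha(\bx_0,\bar u_*(\bx_0),\phi)\ge0$.
\end{proof}

\section{Uniqueness of the viscosity solution of systems \eqref{minmax} and
\eqref{maxmin}}

We say that $W\in\cS^2$ has \emph{driver} $\varphi$ and \emph{integrands} $(Z,V)$ if
these processes are square integrable and
$-dW_s=\varphi_sds-Z_sdB_s-\int_EV_s(e)\hat N(ds,de)$. We begin with a maximum
principle.

\begin{lem}\label{maxp}
Let $W$ be the maximum of finitely many semimartingales $W^\iota$, and let $\iota(s)$
be a predictable index such that $W^{\iota(s)}_{s-}=W_{s-}$.

(i) The process $W-\sum_\iota\int\ind_{\{\iota(s)=\iota\}}dW^\iota_s$ is non-decreasing.

(ii) Suppose that each $W^\iota$ has a driver and integrands, and let $\varphi,Z,V$ be
those selected by $\iota(s)$. Let $\tau\le\tau'$ be stopping times and $G$ a square
integrable process such that $\varphi\le\Phi(Z,V)+G$ a.e.\ on $(\tau,\tau')$. Then there
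is a probability $\Q$, equivalent to $\P$, such that
\[
\E^\Q[W_\tau]\le\E^\Q\Big[W_{\tau'}+\int_\tau^{\tau'}G_sds\Big].
\]
The density of $\Q$ and its inverse are bounded in $L^2(\P)$ by a constant depending
only on $\kappa$, $\nu$ and $T$.
\end{lem}

\begin{proof}
(i) If $R$ is a semimartingale, then $R^+-\int\ind_{\{R_->0\}}dR$ is non-decreasing by
the Tanaka--Meyer formula \cite[Chapter IV]{Pr}. If $R\ge0$, this says that
$\int\ind_{\{R_-=0\}}dR$ is non-decreasing. Apply this to $R=W-W^\iota$, integrate
$\ind_{\{\iota(s)=\iota\}}$, and sum over $\iota$.

(ii) Put $\vartheta=\kappa\ind_{\{Z\ne0\}}Z/|Z|$ and
$\vartheta'(e)=\kappa(1\wedge|e|)\ind_{\{V(e)>0\}}$. Let the density of $\Q$ be the
Dol\'eans exponential of $\int\vartheta\,dB+\iint\vartheta'\,d\hat N$. The moment bounds
follow from $|\vartheta|\le\kappa$ and $0\le\vartheta'\le\kappa(1\wedge|e|)$. By
Girsanov's theorem, $\int Z\,dB+\iint V\,d\hat N-\int\Phi(Z,V)ds$ is a local
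$\Q$-martingale. Its supremum lies in $L^2(\P)\subset L^1(\Q)$, so it is a
$\Q$-martingale. We conclude by (i).
\end{proof}

The next estimate shows that, over a short time, the extremal solutions differ from
martingales by an amount governed by the costs. It holds on $\Sigma$ as well as off it.

\begin{lem}\label{onestep}
Let $u=\bar u$ or $u=\ul u$, and let $R>0$. There is $C_R$ such that, for all $n,m$, all
$|x|\le R$ and $0\le t<s\le T$, with $\delta=s-t$,
\[
|v^{n,m}(t,x)-P_{t,s}u(x)|\le C_R\Big(\omega_R(\delta)+\delta
+\sqrt\delta\,\|u(s,X_s)-P_{t,s}u(x)\|_2+\|(v^{n,m}-u)(s,X_s)\|_2\Big).
\]
The same inequality holds with $u$ in place of $v^{n,m}$.
\end{lem}

\begin{proof}
By Lemma \ref{alg}(i) and a partition of unity, there are $\eta>0$ and a smooth
compactly supported function $y^\circ$ whose slacks are at least $\eta$ on
$[0,T]\times\{|x|\le R+1\}$. Let $\tau=\inf\{r\ge t:|X_r|>R+1\}\wedge s$. On $[t,\tau]$,
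the processes $X$ and $Y=Y^{n,m}$ are bounded by $C_R$. Put
\[
M_r=\E[u(s,X_s)|\cF_r]=P_{r,s}u(X_r),\qquad
\lambda=\frac{\omega_R(\delta)}{\omega_R(\delta)+\eta},\qquad
\tilde M_r=(1-\lambda)M_r+\lambda y^\circ(r,X_r).
\]
Since $u(s,\cdot)$ has values in $\cD$, the slacks of $M_r$ at $(r,X_r)$ are at least
$-\omega_R(\delta)$ for $r<\tau$. Hence $\tilde M_r\in\cD(r,X_r)$ for $r<\tau$.

We apply Lemma \ref{maxp} on $[t,\tau]$ to the processes
$\pm(Y^\alpha-\tilde M^\alpha)$, whose maximum is $W=|Y-\tilde M|$. If
$Y^{ij}-\tilde M^{ij}$ realizes the maximum, then
$Y^{kj}-Y^{ij}\le\tilde M^{kj}-\tilde M^{ij}\le\ul c_{ik}$ for all $k$, so
$\Lambda^{ij}_+[Y]=0$. Likewise $\Lambda^{ij}_-[Y]=0$ if $\tilde M^{ij}-Y^{ij}$ realizes
the maximum. In each case the remaining penalty makes a non-positive contribution to
the selected driver.

Let $(Z^M,V^M)$ be the integrands of $M$. By \eqref{lip} and the subadditivity of
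$\Phi$, the hypothesis of Lemma \ref{maxp}(ii) holds with
$G=C_R(1+|Z^M|+\|V^M\|_{L^2(\nu)})$. The Cauchy--Schwarz inequality and the It\^o
isometry give
\[
\E^\Q\int_t^\tau G_rdr\le C_R\big(\delta+\sqrt\delta\,\|M_s-M_t\|_2\big).
\]
Moreover,
\[
W_t\ge|v^{n,m}(t,x)-P_{t,s}u(x)|-C_R\lambda,\qquad
W_\tau\le C_R\ind_{\{\tau<s\}}+|v^{n,m}-u|(s,X_s)+C_R\lambda .
\]
Under $\Q$, the process $X$ has drift
$b+\sigma\vartheta+\int_E\beta\vartheta'd\nu$ and jump intensity $(1+\vartheta')\nu$. So
its drift and the density of its predictable bracket are bounded by $C_R$ before
$\tau$, and $\Q(\tau<s)\le\E^\Q|X_\tau-x|^2\le C_R\delta$. Since
$\lambda\le\omega_R(\delta)/\eta$, the first claim follows. The second is obtained by
taking the iterated limit which defines $u$.
\end{proof}

Although $\bar u$ and $\ul u$ are only known to be semicontinuous, the schemes converge
uniformly along the paths of $X$.

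\begin{propo}\label{conv}
Fix $(t,x)$ and let $u=\bar u$ or $u=\ul u$. There is a sequence $(n_p,m_p)$ such that
\[
\E\sup_{t\le s\le T}|Y^{n_p,m_p}_s-u(s,X_s)|^2\longrightarrow0.
\]
In particular $u(\cdot,X)$ belongs to $\cS^2$, and its jump times are totally
inaccessible.
\end{propo}

\begin{proof}
By dominated convergence and a diagonal argument, we can choose $v^p=v^{n_p,m_p}$ such
that $e^p_r=|v^p-u|(r,X_r)$ tends to $0$ in $L^2$ at every dyadic point $r$ of $[t,T]$.
Consider a dyadic partition of mesh $\delta$. If $s$ lies in one of its intervals
$[r,r')$ and $|X_s|\le R$, the two inequalities of Lemma \ref{onestep} give
\[
e^p_s\le C_R\big(\omega_R(\delta)+\sqrt\delta\big)
+C_R\big(P_{s,r'}|v^p-u|^2(X_s)\big)^{1/2}.
\]
By the strong Markov property and the section theorem, $P_{s,r'}|v^p-u|^2(X_s)$ is
indistinguishable from the RCLL martingale $\E[(e^p_{r'})^2|\cF_s]$. Its supremum tends
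to $0$ in probability by Doob's inequality. Letting $p\to\infty$, then $\delta\to0$, then
$R\to\infty$, we find that $\sup_se^p_s\to0$ in probability. This supremum is dominated
by $C(1+\sup_s|X_s|^q)$ for some $q$, so the convergence holds in $L^2$. Finally, the
processes $Y^{n,m}$ jump only when $N$ does.
\end{proof}

Let $\Hp^a$ be the $a$-dimensional Hausdorff measure on $\R\times\R^d$ for the distance
$|t-t'|^{1/2}+|x-x'|$. We can now prove the main result.

\begin{thm}\label{main}
Assume (A0), (A1), (A2), (A3$'$) and (A4). Suppose that for every
$(t,x)\in[0,T)\times\R^d$ one of the following conditions holds:
\begin{itemize}
\item[(a)] $\cT^{t,x}$ is a.s.\ countable;
\item[(b)] (R$_\theta$) holds for some $\theta\in(0,1)$, and $\dim_H\cT^{t,x}<\theta$
a.s.;
\item[(c)] (R$_\theta$) holds for some $\theta\in(0,1)$, $\Hp^{d+2\theta}(\Sigma)=0$,
and the variables $X^{t,x}_s$ have densities which are locally bounded on
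$(t,T]\times\R^d$;
\item[(d)] (R$_1$) holds, and $\cT^{t,x}$ is a.s.\ Lebesgue-null.
\end{itemize}
Then the systems \eqref{minmax} and \eqref{maxmin} are well posed. Their common
solution is $\bar u=\ul u$, and it is continuous on $[0,T]\times\R^d$.
\end{thm}

\begin{proof}
By Proposition \ref{extremal}, it is enough to fix $(t,x)$ and show that
$\bar u(t,x)=\ul u(t,x)$. Put
\[
\bar Y_s=\bar u(s,X_s),\qquad\ul Y_s=\ul u(s,X_s),\qquad
\Delta=\max_\alpha(\bar Y^\alpha-\ul Y^\alpha)=|\bar Y-\ul Y|.
\]
By Proposition \ref{conv}, $\Delta$ is in $\cS^2$ and has totally inaccessible jump
times. Also $\Delta_T=0$. For such an obstacle and a Lipschitz coefficient, Hamad\`ene
and Ouknine \cite{HO} proved that the reflected BSDE has a unique square integrable
solution, whose increasing process is continuous. So there are $\hat\Delta\in\cS^2$,
integrands $(\hat Z,\hat V)$ and a continuous non-decreasing $K\in\cS^2$, with $K_t=0$,
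such that
\begin{equation}\label{rbsde}
\left\{\begin{aligned}
&-d\hat\Delta_s=\big(\kappa\hat\Delta_s+\Phi(\hat Z_s,\hat V_s)\big)ds+dK_s
-\hat Z_sdB_s-\int_E\hat V_s(e)\hat N(ds,de),\\
&\hat\Delta_T=0,\qquad\hat\Delta\ge\Delta,\qquad
\int_t^T(\hat\Delta_s-\Delta_s)dK_s=0.
\end{aligned}\right.
\end{equation}
We shall prove that $K=0$. Uniqueness for ordinary BSDEs then gives $\hat\Delta=0$,
hence $\Delta=0$. Note that, by right-continuity, $\hat\Delta_s=\Delta_s$ at every time
$s<T$ such that $K_{s'}>K_s$ for all $s'>s$.

\medskip\noindent{\bf Step 1}: The measure $dK$ is carried by $\cT^{t,x}$.

Fix $a>0$ and let $\tau=\tau(a)=\inf\{s:K_s>a\}\wedge T$. Then $\tau>t$, and
$\hat\Delta_\tau=\Delta_\tau$ on $\{\tau<T\}$. Fix a mode $\alpha$ and $\eta>0$, and set
\[
J=\min\big(\bar Y^\alpha-L^\alpha[\bar Y],\,U^\alpha[\ul Y]-\ul Y^\alpha\big),\qquad
\Omega_0=\{\tau<T,\ \Delta_\tau=\bar Y^\alpha_\tau-\ul Y^\alpha_\tau,\ J_\tau>\eta\}.
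\]
We claim that $\P(\Omega_0)=0$. Let $\bar Y^p$ and $\ul Y^p$ be the approximations given
by Proposition \ref{conv}, and let $e^p=|\bar Y^p-\bar Y|+|\ul Y^p-\ul Y|$. On
$\Omega_0$ put
\[
\tau'=\inf\{s\ge\tau:J_s<\eta\}\wedge T,\qquad
\tau'_p=\tau'\wedge\inf\{s\ge\tau:e^p_s>\eta/2\},
\]
and off $\Omega_0$ put $\tau'=\tau'_p=\tau$. Then $\tau'>\tau$ on $\Omega_0$, and
$\P(\tau'_p\ne\tau')\to0$. By \eqref{Lc},
$\Lambda^\alpha_+[\bar Y^p]=\Lambda^\alpha_-[\ul Y^p]=0$ on $[\tau,\tau'_p)$.

Let $(Z,V)$ be the integrands of $W=\bar Y^{p,\alpha}-\ul Y^{p,\alpha}-\hat\Delta-K$. By
\eqref{lip}, the driver of $W$ on $[\tau,\tau'_p)$ is at most
\[
\kappa\big(|\bar Y^p-\ul Y^p|-\hat\Delta\big)+\Phi(Z+\hat Z,V+\hat V)-\Phi(\hat Z,\hat V)
\le\kappa e^p+\Phi(Z,V).
\]
On $\Omega_0$ we have $W_\tau\ge-e^p_\tau-K_\tau$ and
$W_{\tau'_p}\le e^p_{\tau'_p}-K_{\tau'_p}$. So Lemma \ref{maxp}(ii) gives probabilities
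$\Q_p$ such that
\[
\E^{\Q_p}[K_{\tau'_p}-K_\tau]\le(2+\kappa T)\,\E^{\Q_p}\big[\sup_se^p_s\big]
\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality and the bound on the inverse densities,
$\E[(K_{\tau'_p}-K_\tau)^{1/2}]\to0$. Hence $K_{\tau'}=K_\tau$ a.s. On $\Omega_0$ this
contradicts the definition of $\tau$, which proves the claim.

Let $\alpha$ range over $\Gamma$ and $\eta$ over the positive rationals. Lemma
\ref{alg}(ii) then shows that $\tau(a)\in\cT^{t,x}$ a.s.\ on $\{K_T>a\}$. Therefore
\[
\E\int_t^T\ind_{\{s\notin\cT^{t,x}\}}dK_s
=\int_0^\infty\P\big(K_T>a,\ \tau(a)\notin\cT^{t,x}\big)da=0.
\]
Since $K$ is continuous, this settles case (a).

\medskip
From now on (R$_\theta$) holds for some $\theta\in(0,1]$. Fix $R>|x|$ and set
$\rho=\inf\{s\ge t:|X_s|>R\}\wedge T$ and $K^R=K_{\cdot\wedge\rho}$. It suffices to show
that $dK^R$ does not charge $\cT^{t,x}$. Constants may depend on $R$ and $(t,x)$. Let
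$\cI_p$ be the family of the $2^p$ closed intervals of length $\delta_p=2^{-p}(T-t)$
which subdivide $[t,T]$.

\medskip\noindent{\bf Step 2}: A bound on conditional variances. Let
$Y=(\bar Y,\ul Y)$, with the Euclidean norm. For $I=[r,r']\in\cI_p$ put
\[
a_I=\ind_{\{r<\rho\}}\big(\E[Y_{r'}|\cF_r]-Y_r\big),\qquad
\xi_I=\ind_{\{r<\rho\}}\big(Y_{r'}-\E[Y_{r'}|\cF_r]\big).
\]
Let $w_p=\sum_{I\in\cI_p}\|\xi_I\|_2^2$ and $\eps_p=\delta_p^{1-\theta}w_p$. We claim that
\begin{equation}\label{epsp}
\sup_p\eps_p<\infty,\qquad\text{and}\qquad\sum_p\eps_p<\infty\ \text{ if }\theta<1 .
\end{equation}
We have $\|\xi_I\|_2\le C$, and Lemma \ref{onestep} gives
$\|a_I\|_2\le C(\delta_p^\theta+\delta_p^{1/2}\|\xi_I\|_2)$.

Suppose first that $\theta=1$. Expanding the square, we obtain
\[
\|\xi_I\|_2^2\le\E\big[\ind_{\{r<\rho\}}(|Y_{r'}|^2-|Y_r|^2)\big]+C\|a_I\|_2 .
\]
The first terms telescope when summed over $\cI_p$. Hence $w_p\le C+C\sqrt{w_p}$, and
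$(w_p)$ is bounded.

Suppose now that $\theta<1$. If $I$ has midpoint $r''$ and halves $I_1$ and $I_2$, then
\[
\xi_{I_1}+\xi_{I_2}=\xi_I+a_I-a_{I_1}-a_{I_2}
-\ind_{\{r<\rho\le r''\}}(Y_{r'}-Y_{r''}).
\]
The two terms on the left are orthogonal, and the events $\{r<\rho\le r''\}$ are
disjoint as $I$ ranges over $\cI_p$. The triangle inequality in $\ell^2(\cI_p;L^2)$
gives $\sqrt{w_{p+1}}\le\sqrt{w_p}+C(1+\delta_p^{\theta-1/2})$. Thus
$\eps_p\le C(p+1)^2(\delta_p^{1-\theta}+\delta_p^\theta)$, and \eqref{epsp} follows.

\medskip\noindent{\bf Step 3}: A bound on the increments of $K^R$. For each
$I=[r,r']\in\cI_p$, let $\tau_I$ be a stopping time with values in $I$. We show that
\begin{equation}\label{key}
\sum_{I\in\cI_p}\E[K^R_{r'}-K^R_{\tau_I}]\le C\big(s_p+\sqrt{\eps_ps_p}\big),
\qquad\text{where }s_p=\delta_p^\theta\sum_{I\in\cI_p}\P(\tau_I<r').
\end{equation}
Let $\tau=\inf\{s\ge\tau_I:K^R_s>K^R_{\tau_I}\}\wedge r'$ and
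$\Omega_I=\{\tau<r'\}\subset\{\tau_I<r'\}$. On $\Omega_I$ we have $r\le\tau<\rho$ and
$\hat\Delta_\tau=\Delta_\tau$. The coefficient of $ds$ in \eqref{rbsde} is non-negative,
so
\begin{align*}
\E[K^R_{r'}-K^R_{\tau_I}]&\le\E[\ind_{\Omega_I}(K_{r'}-K_\tau)]
\le\E[\ind_{\Omega_I}(\hat\Delta_\tau-\hat\Delta_{r'})]\\
&\le\E[\ind_{\Omega_I}(\Delta_\tau-\Delta_{r'})]
\le2\,\E\big[\ind_{\Omega_I}\big|Y_\tau-\E[Y_{r'}|\cF_\tau]\big|\big],
\end{align*}
where the last step is Jensen's inequality. On $\Omega_I$, the conditional variance of
$Y_{r'}$ given $\cF_\tau$ is at most $\E[|\xi_I|^2|\cF_\tau]$. By the strong Markov
property and Lemma \ref{onestep}, the right side is therefore at most
\[
C\big(\delta_p^\theta\,\P(\Omega_I)+\delta_p^{1/2}\,\P(\Omega_I)^{1/2}\|\xi_I\|_2\big).
\]
Summing over $I$ and using the Cauchy--Schwarz inequality gives \eqref{key}.

\medskip\noindent{\bf Step 4}: Cases (b) and (d). As in the proof of Garsia's lemma
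\cite[Chapter VI]{DM}, we stop the increasing process at a fixed level $\lambda>0$. Take
$\tau_I=\inf\{s\ge r:K^R_s-K^R_r>\lambda\}\wedge r'$. Then
$\sum_I\P(\tau_I<r')\le\E[K_T]/\lambda$. Writing $K^R(\cdot)$ for the measure $dK^R$, we
deduce from \eqref{epsp} and \eqref{key} that
\begin{equation}\label{level}
\E\sum_{I\in\cI_p}\big(K^R(I)-\lambda\big)^+
\le C\Big(\delta_p^\theta/\lambda+(\delta_p^\theta/\lambda)^{1/2}\Big).
\end{equation}

In case (b), take $\lambda=\delta_p^{\theta'}$ and sum over $p$. Almost surely, for all
rational $\theta'\in(0,\theta)$, the series $\sum_I(K^R(I)-|I|^{\theta'})^+$ over all
dyadic intervals converges. For a given path, choose such a $\theta'$ larger than
$\dim_H\cT^{t,x}$. We can cover $\cT^{t,x}$ by distinct dyadic intervals of arbitrarily
small length, with $\sum|I|^{\theta'}$ arbitrarily small. Summing
$K^R(I)\le|I|^{\theta'}+(K^R(I)-|I|^{\theta'})^+$ over the cover gives
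$K^R(\cT^{t,x})=0$.

In case (d), take $\lambda=M\delta_p$ with $M\ge1$. Let $J$ be a compact subset of
$\cT^{t,x}$. The total length of the intervals of $\cI_p$ which meet $J$ tends to $0$, so
$\liminf_p\sum_{I\in\cI_p}(K^R(I)-M\delta_p)^+\ge K^R(J)$. Inner regularity, Fatou's
lemma and \eqref{level} give $\E[K^R(\cT^{t,x})]\le CM^{-1/2}$. Now let $M\to\infty$.

\medskip\noindent{\bf Step 5}: Case (c). Fix $t'>t$ and $\eta>0$, and let
$\Sigma'=\Sigma\cap([t',T]\times\{|x|\le R\})$. Since $\Hp^{d+2\theta}(\Sigma')=0$, we
can cover $\Sigma'$ by sets $I_k\times D_k$, each meeting $\Sigma'$, such that
$\sum_k|I_k|^{d/2+\theta}\le\eta$. Here $I_k=[r_k,r'_k]$ is a dyadic interval and $D_k$
is a closed cube of side $|I_k|^{1/2}$.

Given that $X$ enters $D_k$ during $I_k$, the point $X_{r'_k}$ is within distance
$C|I_k|^{1/2}$ of $D_k$ with probability at least $1/2$. This follows from the strong
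Markov property and \eqref{mom}. The bound on the densities then shows that $X$ enters
$D_k$ during $I_k$ with probability at most $C|I_k|^{d/2}$, where $C$ depends on $t'$ but
not on $\eta$.

For each dyadic interval $I=[r,r']$, let $\tau_I$ be the infimum of the times of $I$ at
which $X$ lies in $\bigcup_{k:I_k=I}D_k$, with $\tau_I=r'$ if there is no such time.
Then $\sum_ps_p\le C\eta$. Summing \eqref{key} over $p$ and using \eqref{epsp}, we get
\[
\E\big[K^R(\cT^{t,x}\cap[t',T])\big]\le C(\eta+\sqrt\eta).
\]
Letting $\eta\to0$ and then $t'\to t$ completes the proof.
\end{proof}

The theorem has the following consequences, in which $\Sigma$ does not appear.

\begin{cor}
Under the standing assumptions, the systems are well posed in each of these cases:

(i) no loop is free at any point, as in \cite{HZ};

(ii) the costs are $C^{1,2}$, the law of $X^{t,x}_s$ is absolutely continuous for all
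$x$ and $t<s$, and each loop is free only on a Lebesgue-null set.

If the costs are real analytic on $Q$, the last condition in (ii) holds as soon as no
loop is free on all of $Q$.
\end{cor}

\begin{proof}
In case (i), $\Sigma$ is empty. In case (ii), $\Sigma$ is Lebesgue-null, and condition
(d) follows from Fubini's theorem. Finally, a nonzero analytic function on $Q$ vanishes
only on a null set.
\end{proof}

\section{Sharpness of the uniqueness conditions}

We first show that condition (d) is necessary for every family of costs satisfying
(R$_1$). Recall that solutions in the sense of Definition \ref{defvisc} need not be
continuous.

\begin{thm}\label{nec}
Assume (A0), (A3$'$) and (R$_1$). The following are equivalent:

(i) the systems are well posed for all $g,\gamma,h$ satisfying (A1), (A2) and (A4);

(ii) for every $(t,x)\in[0,T)\times\R^d$, the set $\cT^{t,x}$ is a.s.\ Lebesgue-null.

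If (ii) fails, there are bounded generators of the form $g^\alpha(t,x,y^\alpha)$ for
which, with $h=0$, each system has two solutions that differ on $Q$.
\end{thm}

\begin{proof}
Theorem \ref{main} shows that (ii) implies (i). Suppose that (ii) fails at $(t,x)$.
Define $\rho$ as in the previous proof, and let
$\mu(\cdot)=\E\int_t^\rho\ind_{\{(s,X_s)\in\cdot\}}ds$. For large $R$ we have
$\mu(\Sigma)>0$. So there are a set of moves $\cM$ and a compact set
$F_0\subset\Sigma_\cM\cap Q$ such that $\mu(F_0)>0$ and $\cM$ is the set of tight moves
of a deadlock. Choose $\bx_0$ in the support of $\mu|_{F_0}$, and a deadlock $(y_0,S)$
at $\bx_0$ whose set of tight moves is $\cM$.

If $c$ is a cost, then $c(s,X_s)$ has a bounded driver on $[t,\rho]$. To see this, write
$c_s=c(s,X_s)$. By (R$_1$), $|\E[c_{r'}-c_r|\cF_r]|\le C(r'-r)$ on $\{r<\rho\}$. Summing
over partitions whose mesh tends to $0$, we find that $c_{s\wedge\rho}+Cs$ is a
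submartingale and $c_{s\wedge\rho}-Cs$ is a supermartingale. The Doob--Meyer
decomposition gives the assertion.

\medskip\noindent{\bf Step 1}: Choice of the generators. The slacks of the moves of
$\cM$ form a vector $\mathsf Ay+c_\cM(\bx)$, where $\mathsf A$ is a constant matrix and
$c_\cM$ lists their costs. With $\mathsf A^\dagger$ the pseudo-inverse of $\mathsf A$, put
\[
y_*(\bx)=y_0-\mathsf A^\dagger\big(c_\cM(\bx)-c_\cM(\bx_0)\big).
\]
For $\bx\in\Sigma_\cM$, the vector $c_\cM(\bx)$ is in the range of $\mathsf A$, so every
move of $\cM$ has zero slack for $y_*(\bx)$. Also, $y_*(s,X_s)$ has a bounded driver on
$[t,\rho]$.

There are $\eps>0$ and an open neighbourhood $O\subset Q$ of $\bx_0$ such that
\begin{equation}\label{paths}
\text{on $O$, if $|y-y_0|\le2\eps$, every simple path not contained in $\cM$ has
positive total slack.}
\end{equation}
By Lemma \ref{alg}(i) and convexity, there is $y_1$ with $|y_1-y_0|\le\eps/4$ whose
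slacks at $\bx_0$ are positive. Shrink $O$ so that $y_1\in\cD$ and $|y_*-y_0|\le\eps/4$
on $O$. Take $\zeta\in C_c^\infty(O;[0,1])$ equal to $1$ on a closed ball centred at
$\bx_0$, and let $F$ be the intersection of $F_0$ with this ball. Then $\mu(F)>0$. The
function $\tilde y=\zeta y_1$ has values in $\cD$ everywhere, and
$|\tilde y-y_*|\le\eps/2$ on $F$.

For $\alpha\in S$, set $\varsigma^\alpha=1$ if no 1-move of $\cM$ starts from $\alpha$,
and $\varsigma^\alpha=-1$ if no 2-move of $\cM$ starts from $\alpha$. These cases are
exclusive because $(y_0,S)$ is a deadlock. Set $\varsigma^\alpha=0$ for all other modes.
Choose $\chi\in C_c(Q;[0,1])$ equal to $1$ on $F$ and such that
\begin{equation}\label{chi}
\int_{F^c}\chi\,d\mu\le\mu(F)/24 .
\end{equation}
Write $[a]_\eps=(a\wedge\eps)\vee(-\eps)$. For $M>0$ we take $h=0$ and
\[
g^\alpha(\cdot,y)=-(\partial_t+\cL)\tilde y^\alpha
+M\chi\,\big(\eps\varsigma^\alpha-[y^\alpha-\tilde y^\alpha]_\eps\big).
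\]
These data satisfy (A1), (A2) and (A4), and $|g^\alpha|\le C+2M\eps\chi$. Here and below,
$C$ does not depend on $M$, $n$ or $m$.

For any starting point, apply Lemma \ref{maxp}(i) to the constant $\eps$ and the
processes $\pm(v^{n,m}-\tilde y)^\alpha(s,X_s)$. As in Lemma \ref{onestep}, the penalties
make a non-positive contribution to the selected driver. So does the term in $M\chi$,
since $|\varsigma^\alpha|\le1$. The maximum is thus a submartingale equal to $\eps$ at
time $T$. Hence
\begin{equation}\label{close}
|v^{n,m}-\tilde y|\le\eps,
\end{equation}
and the same bound holds for $\bar u^m$ and $\ul u^n$.

\medskip\noindent{\bf Step 2}: A bound on the penalties. We show that
\begin{equation}\label{LS}
\limsup_{m\to\infty}\int_{F^c}m\max_\alpha\Lambda^\alpha_-[\bar u^m]\,d\mu
\le C+4M\eps\int_{F^c}\chi\,d\mu .
\end{equation}
By symmetry, the same then holds for $\Lambda_+[\ul u^m]$. This is an estimate of
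Lewy--Stampacchia type; a global bound of this kind appears in the proof of
\cite[Theorem 3.2]{DHMZ}.

Let $Y=Y^{n,m}$ and $W=\max_\alpha\Lambda^\alpha_-[Y]$. Then $W$ is the maximum of the
processes $Y^{ij}-Y^{il}-\bar g_\pi(s,X_s)$, where $\pi$ is a possibly empty simple path
from $j$ to $l$ and $\bar g_\pi$ is its cost. If $(i,j,l,\pi)$ realizes the maximum, then
\[
\Lambda^{ij}_-[Y]=W,\qquad\Lambda^{il}_-[Y]=0,\qquad
\Lambda^{ij}_+[Y]\le\Lambda^{il}_+[Y].
\]
The second relation follows from the triangle inequality for $\bar c$. For the third,
maximality gives $Y^{kj}-Y^{kl}\le Y^{ij}-Y^{il}$, that is,
$Y^{kj}-Y^{ij}\le Y^{kl}-Y^{il}$, for all $k$.

On $[t,\rho]$ the selected driver is therefore at most $G-mW$, where
$G_s=C+4M\eps\chi(s,X_s)$. By \eqref{close}, $W\le C$. Lemma \ref{maxp}(i) and
integration by parts give, on $\{s<\rho\}$,
\[
W_s\le\E\Big[Ce^{-m(\rho-s)}+\int_s^\rho e^{-m(r-s)}G_rdr\,\Big|\,\cF_s\Big].
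\]
Letting $n\to\infty$, we see that the integral on the left of \eqref{LS} is at most
\[
C+\E\int_t^\rho\ind_{F^c}(s,X_s)\int_s^\rho me^{-m(r-s)}G_r\,dr\,ds .
\]
Since $G$ is bounded and right-continuous, \eqref{LS} follows.

\medskip\noindent{\bf Step 3}: Conclusion. Put $\bar\eta=\bar u^m-y_*$,
$\ul\eta=\ul u^m-y_*$ and
\[
w^m=\min_{\alpha\in S}\bar\eta^\alpha-\max_{\alpha'\in S}\ul\eta^{\alpha'} .
\]
Fix a point of $F$ and a minimizer $\alpha$. If $\alpha\to\alpha''$ is a 1-move of $\cM$,
then $\alpha''\in S$, and the slack of this move for $\bar u^m$ is
$\bar\eta^\alpha-\bar\eta^{\alpha''}$. This is non-negative because
$\bar u^m\ge L[\bar u^m]$. So $\alpha''$ is also a minimizer. By (A3$'$), $\cM$ contains
no loop of 1-moves, so we can choose the minimizer with $\varsigma^\alpha=1$.

A path of 2-moves from $\alpha$ which is contained in $\cM$ ends at some $\alpha''\in S$,
and its total slack is $\bar\eta^{\alpha''}-\bar\eta^\alpha\ge0$. The other simple paths
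are covered by \eqref{paths} and \eqref{close}. Hence $\Lambda^\alpha_-[\bar u^m]=0$.
Symmetrically, there is a maximizer $\alpha'$ with $\varsigma^{\alpha'}=-1$ and
$\Lambda^{\alpha'}_+[\ul u^m]=0$.

We choose $\alpha$ and $\alpha'$ as Borel functions of the point, with these properties
on $F$, and as any minimizer and maximizer off $F$. Set
\[
\varphi=g^\alpha(\cdot,\bar u^m)-g^{\alpha'}(\cdot,\ul u^m)
-m\Lambda^\alpha_-[\bar u^m]-m\Lambda^{\alpha'}_+[\ul u^m].
\]
By \eqref{close} the truncation in $g$ is inactive. Since $|\tilde y-y_*|\le\eps/2$ on
$F$, we obtain
\[
\varphi\ge\begin{cases}M(\eps-w^m)-C&\text{on }F,\\
-C-4M\eps\chi-m\Lambda^\alpha_-[\bar u^m]-m\Lambda^{\alpha'}_+[\ul u^m]&\text{off }F.
\end{cases}
\]
Apply Lemma \ref{maxp}(i) to $-w^m(s,X_s)$, with the pair $(\alpha,\alpha')$ evaluated at
$(s,X_{s-})$. The increasing processes of Proposition \ref{uni} both contribute
non-negatively to $-d(\bar\eta^\alpha-\ul\eta^{\alpha'})$, and $y_*$ has a bounded driver.
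Thus
\[
\int\varphi\,d\mu\le C+\E\big[w^m(t,x)-w^m(\rho,X_\rho)\big]\le C .
\]
Suppose that $\bar u=\ul u$ on $Q$. Then $w^m$ converges $\mu$-a.e.\ and boundedly to a
non-positive function. Letting $m\to\infty$ and using \eqref{LS} and \eqref{chi}, we get
\[
C\ge M\eps\Big(\mu(F)-12\int_{F^c}\chi\,d\mu\Big)\ge\tfrac12M\eps\,\mu(F).
\]
This is false for large $M$. For such $M$, the solutions $\bar u$ and $\ul u$ differ on
$Q$.
\end{proof}

For less regular costs, uniqueness can fail although the state spends no time in
$\Sigma$. The examples come from the following construction.

\begin{lem}\label{two}
Let $F\subset[0,T]\times\R^d$ be closed. Let $\psi\not\equiv0$ be bounded and continuous,
with $\psi(T,\cdot)=0$. Suppose that $\psi$ is a viscosity supersolution of
$-\partial_t\psi-\cL\psi=0$ on $Q$, and a subsolution at the points of $Q\setminus F$.
Let $\zeta\ge0$ be a bounded smooth function with zero set $F$, and let
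$\Theta=1+\sup|\psi|$. Take $A^1=A^2=\{1,2\}$, $g^\alpha=0$, and
\[
\ul g_{12}=\ul g_{21}=\Theta-\psi,\qquad\bar g_{12}=\bar g_{21}=\Theta-\psi+\zeta,\qquad
h^{11}=h^{22}=0,\qquad h^{12}=h^{21}=\Theta .
\]
Then the standing assumptions hold, no loop is free outside $F$, and both systems have
infinitely many bounded continuous solutions.
\end{lem}

\begin{proof}
All costs are at least $1$. A loop involving both players has two moves of each, so the
two total costs differ by $2\zeta$. For $\lambda\in(0,1)$ put
\[
v^{11}=v^{22}=\lambda\psi,\qquad v^{12}=v^{21}=\Theta-(1-\lambda)\psi .
\]
Since $v^{12}-v^{11}=\Theta-\psi$, the function $v$ has values in $\cD$. Also
$v(T,\cdot)=h$. In the modes $11$ and $22$, we have $v^\alpha=L^\alpha[v]$, and
$H^\alpha\ge0$ in the viscosity sense. In the modes $12$ and $21$, we have
$H^\alpha\le0$ on $Q$, $H^\alpha\ge0$ off $F$, and $v^\alpha=U^\alpha[v]$ on $F$. So $v$
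solves both systems for every $\lambda$.
\end{proof}

\begin{propo}\label{timeonly}
Assume (A0), and let $J\subset(0,T)$ be compact and uncountable. There are data
satisfying the standing assumptions, with costs depending only on $t$, such that no loop
is free for $t\notin J$ and both systems have infinitely many continuous solutions. If
$J$ has positive $\theta$-dimensional Hausdorff measure, where $0<\theta<1$, the costs
can be taken $\theta$-H\"older continuous.
\end{propo}

\begin{proof}
Let $\mu$ be a nonzero finite atomless measure on $J$. In the second case, Frostman's
lemma allows us to choose it with $\mu(I)\le|I|^\theta$ for all intervals $I$. The
function $\psi(t)=\mu([t,T])$ is continuous, non-increasing and locally constant off
$J$. Apply Lemma \ref{two} with $F=J\times\R^d$ and $\zeta=\zeta(t)$.
\end{proof}

In these examples $\cT^{t,x}\subset J$. So no uncountable compact subset of $(0,T)$ can
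be allowed in condition (a). Taking $J$ of positive and finite $\theta$-dimensional
measure shows that the inequality in (b) must be strict.

We end with an exact geometric criterion. We say that a compact set $F\subset Q$ is
\emph{$\theta$-removable} if the systems are well posed for all sets of modes and all
data which satisfy the standing assumptions and (R$_\theta$), and for which no loop is
free outside $F$.

\begin{thm}\label{carleson}
Assume (A0) with $b=0$, $\sigma$ the identity matrix and $\beta$ independent of $x$. Let
$0<\theta\le1$. A compact set $F\subset Q$ is $\theta$-removable if and only if
$\Hp^{d+2\theta}(F)=0$.
\end{thm}

\begin{proof}
The variable $X^{t,x}_s$ has a density bounded by $C(s-t)^{-d/2}$. Suppose that
$\Hp^{d+2\theta}(F)=0$. Since $\Sigma\subset F$, Theorem \ref{main}(c) applies if
$\theta<1$. If $\theta=1$, then $F$ is Lebesgue-null and Theorem \ref{main}(d) applies.
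Suppose now that $\Hp^{d+2\theta}(F)>0$. Proposition \ref{potential} below provides a
function $\psi$ for Lemma \ref{two}, and the resulting costs satisfy (R$_\theta$).
\end{proof}

For example, let $F=[t_1,t_2]\times\{0\}\times[0,1]^{d-1}$, with $0<t_1<t_2<T$. This
piece of hyperplane has positive and finite $\Hp^{d+1}$ measure. In the setting of
Theorem \ref{carleson}, it is $\theta$-removable exactly when $\theta>1/2$.

\section{Appendix: Potentials of Frostman measures}

The following construction adapts the classical one of \cite{Ca} to our operator.

\begin{propo}\label{potential}
In the setting of Theorem \ref{carleson}, suppose that $\Hp^{d+2\theta}(F)>0$. Then there
is a function $\psi$ which satisfies the hypotheses of Lemma \ref{two} and
\[
0\le\psi(t,x)-P_{t,s}\psi(x)\le C(s-t)^\theta\qquad\text{for all $x$ and }t\le s .
\]
\end{propo}

\begin{proof}
By Frostman's lemma for compact metric spaces \cite[Theorem 8.17]{Ma}, $F$ carries a
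nonzero finite measure $\mu$ which gives mass at most $Cr^{d+2\theta}$ to every set of
parabolic diameter $r$. Let $J_s=\int_0^s\int_E\beta(e)\hat N(dr,de)$, and let $G_s$ be
the density of $B_s$. Then $B_s+J_s$ has the density $\pi_s(y)=\E[G_s(y-J_s)]$, which is
positive and jointly continuous for $s>0$. Define on $\R\times\R^d$
\[
\psi(t,x)=\int_{\{s>t\}}\pi_{s-t}(y-x)\,\mu(ds,dy).
\]

Let $r^2/4\le s\le r^2$. The variable $J_{2r^2}-J_s$ is independent of $J_s$, and for a
suitable constant $C_0$ its norm is at most $C_0r$ with probability at least $1/2$.
Moreover $G_s(z)\le CG_{2r^2}(z+z')$ whenever $|z'|\le(C_0+\sqrt d)r$. Hence
$\pi_s(y)\le C\pi_{2r^2}(y')$ whenever $y$ and $y'$ lie in the same cube of side $r$.
Averaging over $y'$ and summing over a partition of $\R^d$ into such cubes, we get
\[
\int_{\{r^2/4<s-t\le r^2\}}\pi_{s-t}(y-x)\,\mu(ds,dy)
\le Cr^{2\theta}\int_{\R^d}\pi_{2r^2}(y')dy'=Cr^{2\theta}.
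\]
Summing over $r=2^{-k}\sqrt\delta$, $k\ge0$, gives
\begin{equation}\label{pot}
\int_{\{t<s\le t+\delta\}}\pi_{s-t}(y-x)\,\mu(ds,dy)\le C\delta^\theta .
\end{equation}
By the Chapman--Kolmogorov equation, the left side equals
$\psi(t,x)-P_{t,t+\delta}\psi(x)$. This proves the stated estimate.

By \eqref{pot}, $\psi$ is bounded on $\{t\ge-1\}$. It is also the uniform limit of the
continuous functions obtained by cutting off the kernel smoothly near $s=t$, so it is
continuous. Since $F$ is a compact subset of $Q$, we have $\psi(T,\cdot)=0$, and
$\psi(t,\cdot)>0$ for small $t>0$.

Finally, let $\psi_\eps$ and $\mu_\eps$ be the space-time mollifications of $\psi$ and
$\mu$ at scale $\eps$. Then
$\psi_\eps(t,x)=\E\int_0^\infty\mu_\eps(t+s,x+B_s+J_s)ds$. As the coefficients of $\cL$
are constant, Dynkin's formula gives $-(\partial_t+\cL)\psi_\eps=\mu_\eps$. The right
side is non-negative, and it vanishes outside the $\eps$-neighbourhood of $F$. Since
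$\psi_\eps\to\psi$ boundedly and locally uniformly, the stability of viscosity solutions
shows that $\psi$ is a supersolution on $Q$ and a subsolution on $Q\setminus F$.
\end{proof}

\end{document}
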